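\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Privacy Makes Language Generation in the Limit Uncomputable}
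\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Mullainathan showed that a single algorithm, using only membership queries, generates in the limit from every countable collection of languages. Mehrotra, Velegkas, Yu, and Zhou showed that every countable collection also has an $\eps$-differentially private generator, which suggests that privacy is qualitatively free. Their generator, however, consults an oracle for an undecidable problem. We prove that this cannot be repaired: \emph{for no $\eps$ is there a computable $\eps$-differentially private generator for the context-free languages}, although without privacy they can be generated in polynomial time per round. The lower bound is unconditional. It extends to generators that are given two candidate grammars, to generators that need only succeed with a small constant probability, and to generators that output programs in place of strings.

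We then locate the boundary of the phenomenon. A computable $f$-differentially private generator for the context-free languages exists if and only if $f(0)<1$, that is, exactly when the privacy definition allows each record to be published with a fixed positive probability. A decidable collection has a computable $\eps$-differentially private generator if and only if one computable function bounds the sparsity of all infinite intersections of finitely many of its languages. Finally, the barrier is specific to worst-case enumerations: on stochastic or computable streams, membership queries suffice under pure privacy.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Language models can repeat the text on which they were trained \cite{CTW21}, and differential privacy (DP) \cite{DMNS06} is the usual way to limit what they reveal about any one record. A basic goal of the theory is to find out which learning tasks survive this constraint. A task can fail to survive in two ways. It may have no private solution at all, as happens for PAC learning of thresholds \cite{ALMM19}. Or private solutions may exist and be hard to compute. The standard examples of the second kind \cite{DNRRV09,BZ16} rest on cryptographic assumptions and concern polynomial time. We show that language generation fails in the second way unconditionally, and that no amount of time helps.

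We work in the model of \emph{generation in the limit} of Kleinberg and Mullainathan \cite{KM24}, which descends from Gold's identification in the limit \cite{Gol67}. An adversary picks a target $K$ from a known collection $\cL=(L_1,L_2,\dots)$ of infinite languages and lists its strings $x_1,x_2,\dots$ in any order. After seeing $x_t$, the generator outputs a string $w_t$. It succeeds if $w_t\in K\setminus\{x_1,\dots,x_t\}$ for all large $t$. The theorem of \cite{KM24} says that success is always possible, and it is a theorem about \emph{algorithms}: the generator needs only the answers to questions of the form ``is $u\in L_i$?''. In particular, an ordinary program generates from the collection $\CF$ of infinite context-free languages, which cannot be identified in the limit.

Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ26} added the requirement that the whole output sequence be $\eps$-DP with respect to changing one $x_t$. This is the \emph{continual release} model \cite{DNPR10,CSS11}. They proved that every countable collection still has a generator, and concluded that for such collections privacy affects only the number of samples needed. In each round, though, their generator decides whether certain intersections $L_{i_1}\cap\dots\cap L_{i_j}$ are infinite. This is undecidable already for two context-free languages. Their theorem therefore leaves open whether any program generates from $\CF$ privately.

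\medskip
\begin{mdframed}
\textbf{Q:} \emph{Does the Kleinberg--Mullainathan theorem survive differential privacy as a theorem about algorithms? If not, for which notions of privacy and which collections does it survive?}
\end{mdframed}

\subsection{Our Contributions}

Our main result answers the first question in the negative. A generator is \emph{computable} if it is a probabilistic Turing machine, with no bound on its running time.

\begin{theorem}[Private Generation Barrier; see Theorem~\ref{thm:formal}]\label{thm:main}
For no $\eps>0$ does a computable $\eps$-DP generator generate from $\CF$ in the limit. Moreover:
\begin{enumerate}
\item For every computable $\eps$-DP generator and every $\eta\in(0,1)$, there is an enumeration of some $K\in\CF$ on which, with probability at least $1-\eta$, there are infinitely many $n$ such that more than $(1-\eta)n$ of the first $n$ outputs are mistakes.
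\item Generation in the limit remains impossible for an algorithm that is handed two grammars and promised that one of them describes the target.
\end{enumerate}
\end{theorem}

Without privacy, $\CF$ can be generated in polynomial time per round (Theorem~\ref{thm:notions}). Without computability, it can be generated privately \cite{MVYZ26}. So privacy alone takes this task from polynomial time to uncomputable.

One might suspect that a private generator knows what to output and is only unable to write it down. For instance, it could name the languages that it wants to intersect and leave the search to the user. This does not help.

\begin{theorem}[Barrier for Descriptions]\label{thm:programs}
No computable $\eps$-DP generator generates from $\CF$ in the limit even if, in all late rounds, it need only output a program that eventually prints an unseen string of $K$, or a program that enumerates an infinite subset of $K$.
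\end{theorem}

\paragraph{Weaker notions of privacy.}
Mehrotra et al.\ ask what changes under relaxations such as concentrated and R\'enyi DP \cite{BS16,Mir17}. Our lower bounds use very little of the definition. Call a generator \emph{exposing} if there is a constant $\gamma>0$ such that, however small a false-positive rate one demands, each sufficiently late record can be detected, on some stream, with true-positive rate above $\gamma$ (Definition~\ref{def:exposure}). This is the low false-positive regime in which membership inference attacks are evaluated \cite{CCN22}. We obtain a dichotomy over all the trade-off functions of Dong, Roth, and Su \cite{DRS22}.

\begin{theorem}[Dichotomy for Privacy Notions]\label{thm:notions}
Theorems~\ref{thm:main} and~\ref{thm:programs} hold with ``non-exposing'' in place of ``$\eps$-DP.'' On the other hand, for every $\delta>0$ there is a $(0,\delta)$-DP generator that uses only membership queries and generates in the limit from every countable collection. For $\CF$ it can be implemented in polynomial time. Consequently, for a symmetric trade-off function $f$, the collection $\CF$ has a computable $f$-DP generator if and only if $f(0)<1$.
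\end{theorem}

Thus R\'enyi, concentrated, and Gaussian DP are all unattainable. So is approximate DP with a fixed $\eps$ and a parameter $\delta_t$ for the $t$-th record that tends to zero, however slowly.

\paragraph{A characterization.}
Next we identify the property of $\CF$ that is responsible. Call $g\colon\N\to\N$ an \emph{intersection bound} for $\cL$ if, whenever an intersection $I$ of finitely many languages of $\cL$ is infinite, $I$ has at least $n$ strings of length at most $g(n)$ for all large $n$. How large $n$ must be may depend on $I$.

\begin{theorem}[Characterization of Computable Private Generation]\label{thm:char}
Let $\cL$ be a collection with decidable membership. The following are equivalent.
\begin{enumerate}
\item For every $\eps>0$, a computable $\eps$-DP generator generates from $\cL$ in the limit.
\item Some computable non-exposing generator generates from $\cL$ in the limit.
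\item $\cL$ has a computable intersection bound.
\end{enumerate}
The same holds for an arbitrary countable collection, relative to any oracle that decides membership in it.
\end{theorem}

For example, $g(n)=n^2$ is an intersection bound for the regular languages, by the pumping lemma. So the boundary lies between the two lowest levels of the Chomsky hierarchy. The theorem also tells us which oracles can replace the one in \cite{MVYZ26}.

\begin{corollary}\label{cor:oracle}
Fix $\eps>0$. An oracle $A$ computes an $\eps$-DP generator for $\CF$ if and only if it computes one for every decidable collection, if and only if $\emptyset''\le_T A'$. In particular, the halting problem suffices.
\end{corollary}

\paragraph{Stochastic and computable streams.}
The model requires success on every enumeration, and the enumerations in our lower bounds are not computable. This limitation is unavoidable.

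\begin{theorem}[Private Generation from Stochastic or Computable Streams]\label{thm:streams}
For every $\eps>0$ there is an $\eps$-DP generator that uses only membership queries and, for every countable $\cL$ and $K\in\cL$, almost surely makes finitely many mistakes
\begin{enumerate}
\item on i.i.d.\ samples from any distribution with support $K$, and
\item if $\cL$ is decidable, on every computable enumeration of $K$.
\end{enumerate}
For $\CF$ it can be implemented in polynomial time.
\end{theorem}

Mehrotra et al.\ found that privacy separates adversarial from stochastic data for identification. Theorems~\ref{thm:main} and~\ref{thm:streams} show that, for algorithms, it does so for generation too.

\begin{remark}[Short Examples]
The examples in Theorem~\ref{thm:main} grow quickly in length. If their lengths are polynomial in $t$, a computational obstacle remains. A polynomial-time private generator for $\CF$ would then yield, for instance, an algorithm that factors $2^n-1$ in expected time polynomial in $n$ (Proposition~\ref{prop:short}).
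\end{remark}

\subsection{Related Works}

\paragraph{Private language generation.}
The closest work is \cite{MVYZ26}. We use its model and two of its ideas: editing a stream at very sparse times, which is how it proves its identification lower bound, and obtaining novelty by sampling from a large set. Li, Han, Jiang, and Gao \cite{LHJG26} study private generation in an agnostic statistical setting. Wang and Ye \cite{WY26} characterize \emph{uniform} generation under approximate DP by two combinatorial dimensions. The obstructions in these works are information-theoretic and concern sample size. Ours concerns the existence of an algorithm, with no demand on its speed of convergence.

\paragraph{Computational limits of generation.}
Charikar and Pabbaraju \cite{CP25} showed that membership queries do not suffice for \emph{non-uniform} generation, where the time of convergence may not depend on the enumeration, even for two languages. Arenas, Barcel\'o, Cofr\'e, and Kozachinskiy \cite{ABCK25} showed that the sample complexity of uniform generation from two context-free grammars has no computable bound. Both exploit intersections, as we do. Both concern guarantees on the time of convergence, in settings where generation in the limit remains computable by \cite{KM24}. Appendix~\ref{app:related} discusses further work and the origins of our tools.

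\section{Technical Overview}

\subsection{The Barrier (Theorems~\ref{thm:main} and~\ref{thm:programs})}

Suppose that all examples so far lie in $I=L\cap L'$. A non-private generator never has to search $I$. It can output from $L$, and if the target is $L'$ and $L'\not\subseteq L$, a single counterexample will eventually tell it to switch. The case $L'\subseteq L$ is handled by first trying a string of $L'$ and checking whether it lies in $L$. We show that a private generator cannot wait for a counterexample in this way, and that searching $I$ is infeasible.

\paragraph{A private generator cannot wait.}
We prove that a private generator which fails with probability $q$ on a stream listing only \emph{part} of $K$ fails with probability almost $q$ on some full enumeration of $K$. The missing strings are inserted one at a time. Group privacy, which is the tool in \cite{MVYZ26}, would leave only $e^{-k\eps}q$ of the failure probability after $k$ insertions, and we need infinitely many. We use the fact that the generator is online. The failure event is approximated, up to probability $\alpha$, by an event $C$ determined by the first $m$ outputs. An edit after round $m$ does not change the probability of $C$ at all. Privacy is applied only to the approximation error, which grows to at most $e^\eps\alpha$. Hence a late edit costs an arbitrarily small \emph{additive} amount. All that is needed from privacy is that rare events stay rare.

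\paragraph{An algorithm cannot search.}
It follows that a private generator, given the first $t$ strings of $I$, must produce a later one. Intersections of context-free languages can encode computations \cite{Har67}. By the recursion theorem, $I$ can encode the run of a machine that simulates the generator on the first $t$ strings of $I$, and then makes the next string of $I$ longer than the generator's likely outputs. Every late output is then wrong for $L$ or for $L'$.

This gives failure probability about $1/2$. To approach $1$, we build many context-free languages that contain $I$, such that any other string lies in only a small fraction of them. Each language checks one random linear combination of the transition equations in each window of a computation, with the windows placed at a random offset.

\subsection{The Characterization (Theorem~\ref{thm:char})}

If a computable generator produces a later string of $I$ from the first $t$, then the length of the $(t+1)$-st string is bounded by a computable function of the length of the $t$-th. This function depends on the generator and not on $I$, and iterating it gives an intersection bound. Conversely, an intersection bound lets us replace the question ``is this intersection infinite?'' by a finite search, which eventually answers correctly for each fixed intersection.

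\subsection{The Algorithms (Theorems~\ref{thm:notions} and~\ref{thm:streams})}

With a fixed $\delta>0$, the generator may look at a random $\delta$-fraction of the records, so it can wait for counterexamples. Under pure DP it can notice counterexamples only in large batches, and it does not know how long a batch takes to arrive. We split the privacy budget among all programs, each of which proposes a schedule of times at which to test. A failed test moves a language down a ranking. The target moves finitely often. Any language whose counterexamples arrive at a computable rate moves infinitely often.

\section{Model and Preliminaries}

\paragraph{Notation.}
Let $\N=\{1,2,\dots\}$, $[k]=\{1,\dots,k\}$, and $\cX=\{0,1\}^*$. A \emph{language} is an infinite subset of $\cX$. A collection $\cL=(L_1,L_2,\dots)$ may contain repetitions. It is \emph{decidable} if $\{(i,u):u\in L_i\}$ is decidable. The collection $\CF$ is indexed by the context-free grammars with infinite language, and is decidable. We write $\varphi_1,\varphi_2,\dots$ for a standard numbering of the partial computable functions on $\N$. Throughout, $M_t$ is the least power of two with $M_t\ge t^4$.

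\subsection{Language Generation in the Limit}

A \emph{stream} is a sequence $x\in\cX^\N$, and its entries are \emph{records}. A \emph{partial enumeration} of $K$ is a stream of pairwise distinct strings of $K$. It is an \emph{enumeration} if every string of $K$ occurs in it.\footnote{The analysis in \cite{MVYZ26} also uses enumerations without duplicates. Restricting the adversary in this way only strengthens our lower bounds.}

A \emph{generator} assigns to each stream $x$ a law $P_x$ on output sequences $w\in(\cX\cup\{\bot\})^\N$, such that the law of $w_{1:n}$ depends only on $x_{1:n}$. The symbol $\bot$ stands for no output and has length $0$.

\begin{definition}[Generation in the Limit \cite{KM24,MVYZ26}]
Round $t$ is a \emph{mistake} for the target $K$ and the stream $x$ if $w_t\notin K\setminus\{x_1,\dots,x_t\}$. A generator \emph{generates from $\cL$ in the limit} if, for every $K\in\cL$ and every enumeration $x$ of $K$, it makes finitely many mistakes $P_x$-almost surely.
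\end{definition}

A generator is \emph{computable} if it is implemented by a Turing machine with fair coins that keeps its state between rounds and, on every stream, completes each round with probability $1$. It runs in \emph{polynomial time} if round $t$ always takes time polynomial in $t+\sum_{s\le t}|x_s|$. A generator that uses only membership queries is computable whenever the collection is decidable.

\begin{fact}\label{fact:quantile}
For a computable generator, given $x_{1:t}$ and a rational $\theta<1$, one can compute $\ell\in\N$ with $P_x(|w_t|\le\ell)>\theta$. This holds uniformly in any side input, and relative to any oracle.
\end{fact}
\begin{proof}
Enumerate the finite coin sequences on which the machine completes $t$ rounds until they cover probability more than $\theta$. Let $\ell$ bound the lengths of the outputs found.
\end{proof}

\subsection{Differential Privacy and Exposure}

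Two streams are \emph{$T$-neighbors} if they differ only in position $T$, and \emph{neighbors} if this holds for some $T$. An \emph{event} is a Borel set of output sequences. It is \emph{finitary} if it depends on finitely many outputs. Under any finite measure, every event can be approximated arbitrarily well by finitary ones.

\begin{definition}[Continual Release \cite{DNPR10,CSS11}]
A generator is \emph{$(\eps,\delta)$-DP} if $P_{x'}(E)\le e^\eps P_x(E)+\delta$ for all neighbors $x,x'$ and all events $E$. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition}

By approximation under $P_x+P_{x'}$, it suffices to check finitary events.

\begin{definition}[Exposure]\label{def:exposure}
A generator is \emph{non-exposing} if for every $\gamma>0$ there are $\alpha>0$ and infinitely many positions $T$ such that, for all $T$-neighbors $x,x'$ and all events $E$,
\begin{equation}\label{eq:protect}
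P_x(E)\le\alpha\quad\Longrightarrow\quad P_{x'}(E)\le\gamma .
\end{equation}
Otherwise it is \emph{exposing}.
\end{definition}

An $\eps$-DP generator is non-exposing, with $\alpha=e^{-\eps}\gamma$. Appendix~\ref{app:prelim} treats the other privacy notions.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:char}}

This section proves the barrier and the characterization. The other proofs are in Appendix~\ref{app:proofs}.

\subsection{Proof of Theorem~\ref{thm:main} (Private Generation Barrier)}

\subsubsection{From partial enumerations to enumerations}

Fix a target $K$. We measure failure in one of two ways. Either $\Phi_n(w;x)$ is the indicator that round $n$ is a mistake, or it is the fraction of mistakes among rounds $1,\dots,n$. In both cases
\[
\Phi_n(w;x)=\sum_{t\le n}\lambda_{n,t}\,\one\big[w_t\notin K\setminus\{x_1,\dots,x_t\}\big]
\]
for a probability vector $(\lambda_{n,t})_{t\le n}$. The next lemma does not assume computability.

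\begin{lemma}[Transfer]\label{lem:transfer}
Consider a non-exposing generator, a partial enumeration $y$ of $K$, and $c,q\in[0,1)$. If
\[
P_y\Big(\limsup_n\Phi_n(w;y)>c\Big)>q,
\]
then there is an enumeration $x$ of $K$ with
\[
P_x\big(\Phi_n(w;x)>c\text{ for infinitely many }n\big)\ge q .
\]
Moreover, $|x_t|\le\max\{t,|y_t|\}$ for all $t$.
\end{lemma}

\begin{proof}
For a partial enumeration $v$ of $K$, let $B_v=\{w:\limsup_n\Phi_n(w;v)>c\}$. Call $v$ \emph{hard} if $P_v(B_v)>q$. Let $v$ be hard, let $z\in K$ be a string that does not occur in $v$, and let $v^T$ be $v$ with its $T$-th record replaced by $z$. This is again a partial enumeration of $K$. The first two steps show that $v^T$ is hard for infinitely many $T$.

\paragraph{Step 1: A late edit barely changes the failure event.}
Fix $w\in B_v$, and put $p_n(u)=\sum_{t\le n}\lambda_{n,t}\one[w_t=u]$. A round $t$ that is a mistake for $v$ is also a mistake for $v^T$, unless $w_t=v_T$. Hence
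\[
\Phi_n(w;v^T)\ge\Phi_n(w;v)-p_n(v_T).
\]
Choose $\kappa>0$ and an infinite set $Z\subseteq\N$ with $\Phi_n(w;v)\ge c+2\kappa$ for $n\in Z$. If $w\notin B_{v^T}$, then $p_n(v_T)\ge\kappa$ for all large $n\in Z$. The strings $v_T$ are distinct and $\sum_u p_n(u)\le1$, so this happens for at most $1/\kappa$ values of $T$. Thus each $w\in B_v$ lies in $B_{v^T}$ for all large $T$. By dominated convergence,
\begin{equation}\label{eq:stable}
P_v(B_v\setminus B_{v^T})\longrightarrow0\qquad\text{as }T\to\infty .
\end{equation}

\paragraph{Step 2: A late edit barely lowers its probability.}
Choose $\gamma>0$ with $P_v(B_v)>q+2\gamma$. Let $\alpha$ be given by Definition~\ref{def:exposure}; we may assume $\alpha\le\gamma$. Choose $m$ and an event $C$ determined by $w_{1:m}$ with $P_v(B_v\triangle C)\le\alpha/2$. By \eqref{eq:stable}, there are infinitely many $T>m$ that satisfy both \eqref{eq:protect} and $P_v(B_v\setminus B_{v^T})\le\alpha/2$. For each of them,
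\[
P_v(C\setminus B_{v^T})\le\alpha,\qquad\text{and therefore}\qquad P_{v^T}(C\setminus B_{v^T})\le\gamma .
\]
The streams $v$ and $v^T$ share their first $m$ records, so $P_{v^T}(C)=P_v(C)$. Consequently
\[
P_{v^T}(B_{v^T})\ge P_v(C)-\gamma\ge P_v(B_v)-\alpha/2-\gamma>q .
\]

\paragraph{Step 3: Infinitely many edits.}
List $K$ as $z_1,z_2,\dots$. We construct hard streams $v^{(k)}$ and integers $0=n_0<n_1<\cdots$, starting from $v^{(0)}=y$. If $z_k$ occurs in $v^{(k-1)}$, let $v^{(k)}=v^{(k-1)}$. Otherwise use Step 2 to write $z_k$ at a position $T>\max\{n_{k-1},|z_k|\}$ so that the resulting stream $v^{(k)}$ is hard. Then choose $n_k>n_{k-1}$, no smaller than the position of $z_k$ in $v^{(k)}$, such that
\[
D_k=\big\{w:\Phi_n(w;v^{(k)})>c\text{ for some }n\in(n_{k-1},n_k]\big\}
\]
has $P_{v^{(k)}}(D_k)>q$. This is possible because, as $n_k$ grows, these events increase to a superset of $B_{v^{(k)}}$.

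The first $n_k$ positions never change after stage $k$. Let $x$ be the stream that agrees with $v^{(k)}$ on them for every $k$. It has no duplicates, lies in $K$, and contains every $z_k$, so it is an enumeration of $K$. The length bound holds by the choice of $T$. The event $D_k$ and its probability depend only on the first $n_k$ records. So $P_x(D_k)>q$, and on $D_k$ we have $\Phi_n(w;x)>c$ for some $n>n_{k-1}$. Finally, $P_x(D_k\text{ for infinitely many }k)\ge\limsup_kP_x(D_k)\ge q$.
\end{proof}

Taking the indicator version, with $c=0$ and a small $q>0$, gives the following.

\begin{corollary}\label{cor:partial}
If a non-exposing generator generates from $\cL$ in the limit, then it almost surely makes finitely many mistakes on every partial enumeration of every $K\in\cL$.
\end{corollary}

\subsubsection{Context-free languages with a sparse common core}

\begin{lemma}[Sparse Cores]\label{lem:core}
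For every index $e$ there is a set of strings
\[
I_e=\{y^e_n:\varphi_e(1),\dots,\varphi_e(n)\text{ are all defined}\}
\]
with the following properties.
\begin{enumerate}
\item Whenever $y^e_n$ exists, it can be computed from $(e,n)$, it is longer than $y^e_1,\dots,y^e_{n-1}$, and $|y^e_n|>\varphi_e(n)$.
\item From $e$ and $k\ge2$ one can compute grammars for $k^3$ languages $L_{a,b}\in\CF$, where $0\le a<k$ and $b\in[k^2]$. Each of them contains $I_e$, and every string outside $I_e$ lies in $L_{a,b}$ for at most a $2/k$ fraction of the pairs $(a,b)$.
\item For $k=2$, we have $L_{0,1}\cap L_{1,1}=I_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{counter machine} has finitely many states and finitely many nonnegative integer counters. The instruction at each state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Counter machines compute all partial computable functions, uniformly in the index \cite{Min67}. So from $e$ we can construct a deterministic counter machine that starts with all counters zero, never halts, and does the following for $n=1,2,\dots$: it computes $\varphi_e(n)$, makes at least $\varphi_e(n)$ further steps, and passes once through a special state \textsf{ring}. It visits this state at no other time.

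\paragraph{Step 1: Encoding the run.}
Assign distinct primes $p_i$ to the counters, and let $Q=\prod_ip_i$. Encode counter values $(c_i)$ by $N=\prod_ip_i^{c_i}$. A \emph{label} is a pair consisting of a state and a residue modulo $Q$. Counter $i$ is nonzero exactly when $p_i\mid N$. So the label $\ell=(\text{state},N\bmod Q)$ determines the next state, and an integer $r(\ell)$ of the form $Qp_i$, $Q$, or $Q/p_i$ such that the next value $N'$ satisfies $QN'=r(\ell)N$.

Take as the alphabet the labels and two more letters, $\star$ and $\#$. A word
\[
\ell_0\,{\star}^{N_0}\;\ell_1\,{\star}^{N_1}\cdots\ell_m\,{\star}^{N_m}\qquad(N_j\ge1)
\]
with \emph{blocks} $0,\dots,m$ is \emph{well-formed} if $\ell_0$ has the initial state and $N_0=1$, each $\ell_j$ has the residue $N_j\bmod Q$, each $\ell_j$ with $j\ge1$ has the state dictated by $\ell_{j-1}$, and $\ell_m$ has the state \textsf{ring}. The well-formed words form a regular set. Define their \emph{defects} by
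\[
d_j=QN_j-r(\ell_{j-1})N_{j-1}\qquad(j\in[m]).
\]
All defects vanish if and only if the word records the run of the machine up to some visit to \textsf{ring}. Let $y_n^e$ be the word for the $n$-th visit. Property 1 follows.

\paragraph{Step 2: The languages.}
Fix $(a,b)$. Cut a well-formed word before every block $j\ge1$ with $j\equiv a\pmod k$. This splits it into segments of at most $k$ blocks. A segment with blocks $u,\dots,v$ \emph{passes} if
\begin{equation}\label{eq:check}
\sum_{j=u+1}^{v}b^{\,j-u-1}d_j=0 .
\end{equation}
Let $W_{a,b}$ be the set of well-formed words all of whose segments pass. It contains $I_e$. The left side of \eqref{eq:check} equals $\sum_{j=u}^v\beta_jN_j$, where
\[
\beta_j=Q\,b^{\,j-u-1}\,\one[j>u]-r(\ell_j)\,b^{\,j-u}\,\one[j<v].
\]
A pushdown automaton can keep $j\bmod k$, $j-u$, and $\ell_j$ in its finite control, and can guess and later verify whether $j=m$. It then knows the bounded integer $\beta_j$ on entering block $j$. It uses its stack as a signed counter, adds $\beta_j$ for each $\star$ in the block, and tests for zero at the end of each segment. Hence $W_{a,b}$ is context-free, effectively in $e,k,a,b$.

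Number the pairs $(a,b)$ by $s\in[k^3]$, and let $L_{a,b}=W_{a,b}\cup\{\#^s{\star}^n:n\ge1\}$. This language is infinite whether or not $I_e$ is.

\paragraph{Step 3: Words outside the core.}
A word that is not well-formed lies in at most one $L_{a,b}$. A well-formed word outside $I_e$ has a defect $d_j\ne0$. For each $a\not\equiv j\pmod k$, blocks $j-1$ and $j$ lie in the same segment. For that segment, the left side of \eqref{eq:check} is a nonzero polynomial in $b$ of degree at most $k-2$, so at most $k-2$ values of $b$ pass. The word therefore lies in at most a fraction $1/k+(k-2)/k^2\le2/k$ of the languages. When $k=2$, no value of $b$ passes for $a\not\equiv j$, which gives Property 3.

Finally, replace the letters by distinct binary words of one fixed length, depending only on $e$. This preserves all three properties.
\end{proof}

\subsubsection{The diagonal argument}

An \emph{$m$-grammar generator} is a machine that receives $m$ grammars of languages in $\CF$ as side input, and then acts as a computable generator. It is non-exposing if it is so for each fixed side input. A computable generator for all of $\CF$ is the special case that ignores the side input. So the next theorem implies Theorem~\ref{thm:main}.

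\begin{theorem}\label{thm:formal}
Let $\G$ be a non-exposing $m$-grammar generator.
\begin{enumerate}
\item Let $\eta\in(0,1)$, and suppose $m=k^3$ for an integer $k>2/\eta^2$. Then there are a side input, a language $K$ in it, and an enumeration of $K$ on which, with probability at least $1-\eta$, the fraction of mistakes among the first $n$ rounds exceeds $1-\eta$ for infinitely many $n$.
\item Suppose $m=2$. Then there are a side input, a language $K$ in it, and an enumeration of $K$ on which $\G$ makes infinitely many mistakes with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma_e$ be the list of $k^3$ grammars from Lemma~\ref{lem:core} in the first case, and the pair from its Property 3 in the second. Define a partial computable function $\psi$ as follows. Put $\psi(e,1)=1$. To compute $\psi(e,t+1)$, first compute $y^e_1,\dots,y^e_t$. Then apply Fact~\ref{fact:quantile} to $\G$, with side input $\Gamma_e$ and these $t$ records, and return an $\ell$ such that $|w_t|\le\ell$ with probability more than $1-2^{-t}$.

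By the recursion theorem (Theorem~\ref{thm:kleene}), there is an $e$ with $\varphi_e=\psi(e,\cdot)$. If $\varphi_e(1),\dots,\varphi_e(t)$ are defined, then $y^e_1,\dots,y^e_t$ exist, and so $\varphi_e(t+1)$ is defined. Thus $\varphi_e$ is total, and $y=(y^e_1,y^e_2,\dots)$ is a partial enumeration of every language in $\Gamma_e$.

Run $\G$ on $\Gamma_e$ and $y$. By the Borel--Cantelli lemma, almost surely all large $t$ satisfy $|w_t|\le\varphi_e(t+1)<|y_{t+1}|$, and hence
\begin{equation}\label{eq:stuck}
w_t\in\{y_1,\dots,y_t\}\qquad\text{or}\qquad w_t\notin I_e .
\end{equation}

In the first case, let $s_n^L$ be the fraction of the first $n$ rounds that are not mistakes for the target $L$. A round that satisfies \eqref{eq:stuck} is correct for at most a $2/k$ fraction of the list. So almost surely
\[
\frac1m\sum_{L\in\Gamma_e}\liminf_ns_n^L\;\le\;\liminf_n\frac1m\sum_{L\in\Gamma_e}s_n^L\;\le\;\frac2k .
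\]
Some $K$ in the list therefore has $\E[\liminf_ns_n^K]\le2/k$. By Markov's inequality, $\liminf_ns^K_n\ge\eta$ has probability at most $2/(k\eta)<\eta$. Apply the fraction version of Lemma~\ref{lem:transfer} with $c=q=1-\eta$.

In the second case, a round that satisfies \eqref{eq:stuck} is a mistake for at least one of the two languages. So one of them, $K$, has infinitely many mistakes on $y$ with probability at least $1/2$. Apply the indicator version of Lemma~\ref{lem:transfer} with $c=0$ and $q=1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char} (Characterization)}

Our pure-DP generators read the data only through Algorithm~\ref{alg:rank}. Fix a computable, nondecreasing, unbounded sequence $k_t\le t$; unless stated otherwise, $k_t=t$. For a stream $x$, let
\[
m_i(t)=|\{s\le t:x_s\notin L_i\}| .
\]
Say that $x$ \emph{refutes} $i$ if there is a total computable $f$ such that $m_i(f(n))\ge n$ for infinitely many $n$.

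\begin{algorithm}[ht]
\caption{Private Ranking}\label{alg:rank}
\begin{algorithmic}[1]
\State Fix an integer $c\ge0$ with $2^{-c}\le\eps$. All alarm counts $a_i$ start at $0$.
\For{$t=1,2,\dots$}
  \State Receive $x_t$.
  \For{each untested $(i,e,r)\in[k_t]\times[t]\times[t]$}
    \If{$\varphi_e(r)$ halts within $t$ steps with value at most $t$}
      \State Mark $(i,e,r)$ as tested, and set $H\gets2^{i+e+r+c}$.
      \State With probability $\min\{1/2,\ (m_i(t)+H)/H^2\}$, raise an alarm: $a_i\gets a_i+1$.
    \EndIf
  \EndFor
  \State Release the indices in $[k_t]$ in increasing order of $i+a_i$, breaking ties by index.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Private Ranking]\label{lem:rank}
Algorithm~\ref{alg:rank} is $\eps$-DP and uses only membership queries. Let $x$ be any stream of strings of $L_{i^\star}$, possibly with repetitions. Almost surely there is a finite set $F$ of indices not refuted by $x$ such that, in all late rounds, every index ranked before $i^\star$ belongs to $F$.
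\end{lemma}

\begin{proof}
The alarm probabilities are dyadic, so they can be sampled exactly with fair coins.

\paragraph{Privacy analysis.}
Each triple is tested at most once, at a time that does not depend on the data. Given the stream, the tests are independent. Changing one record changes each $m_i(t)$ by at most $1$. The function $p(m)=\min\{1/2,(m+H)/H^2\}$ satisfies
\[
1\le\frac{p(m+1)}{p(m)}\le1+\frac1H
\qquad\text{and}\qquad
1\le\frac{1-p(m)}{1-p(m+1)}\le1+\frac2{H^2}\le1+\frac1H .
\]
So each test is $(1/H)$-DP. The total privacy loss is at most $\sum_{i,e,r\ge1}2^{-(i+e+r+c)}=2^{-c}\le\eps$.

\paragraph{Utility analysis.}
Since $m_{i^\star}(t)=0$, each test of $i^\star$ raises an alarm with probability $1/H$. These probabilities are summable. So almost surely $i^\star+a_{i^\star}$ stays below a finite value $R$, and only indices $i\le R$ are ever ranked before $i^\star$.

Suppose that $x$ refutes $i$ through $f$. We may take $f$ nondecreasing. Let $e$ be an index of the function $r\mapsto f(8^{r+1})$. If $m_i(f(n))\ge n$ and $8^r\le n<8^{r+1}$ with $r\ge1$, then $(i,e,r)$ is tested at a time $t\ge f(n)$, when $m_i(t)\ge8^r$. For large $r$ this exceeds $H^2=4^{i+e+r+c}$. Hence infinitely many independent tests of $i$ raise an alarm with probability $1/2$, and $a_i\to\infty$ almost surely. So each refuted $i\le R$ eventually stays behind $i^\star$. Take $F$ to be the set of unrefuted indices $i\le R$.
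\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implication $1\Rightarrow2$ is immediate. The other two arguments relativize word for word.

\paragraph{Necessity ($2\Rightarrow3$).}
For each $m\ge0$ there are finitely many nonempty sequences of distinct strings of length at most $m$. By Fact~\ref{fact:quantile} we can compute $h(m)$ such that, on each of these sequences, the last output has length at most $h(m)$ with probability more than $1/2$. We may take $h$ nondecreasing with $h(m)>m$. Let $g(n)=h^{(n)}(n)$, where $h^{(n)}$ is the $n$-fold iterate.

Let $I=L_{i_1}\cap\dots\cap L_{i_j}$ be infinite, and let $y$ list $I$ in order of nondecreasing length. This stream is a partial enumeration of each of the $j$ languages. By Corollary~\ref{cor:partial}, almost surely $w_t\in\{y_{t+1},y_{t+2},\dots\}$ for all large $t$. So there is a $t_0$ with $P_y(|w_t|\ge|y_{t+1}|)>1/2$ for all $t\ge t_0$. We also have $P_y(|w_t|\le h(|y_t|))>1/2$. The two events intersect, so $|y_{t+1}|\le h(|y_t|)$ for $t\ge t_0$. For $n\ge\max\{t_0,|y_{t_0}|\}$ it follows that
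\[
|y_n|\le h^{(n-t_0)}(|y_{t_0}|)\le g(n).
\]
Thus $g$ is a computable intersection bound.

\paragraph{Sufficiency ($3\Rightarrow1$).}
Let $g$ be a computable intersection bound, and run Algorithm~\ref{alg:rank}. In round $t$, find the longest nonempty initial segment of the ranking whose languages share at least $M_t$ strings of length at most $g(M_t)$. This is a finite search. Output a uniformly random string among the first $M_t$ of these, or $\bot$ if there is no such segment. The generator is $\eps$-DP by post-processing.

Let $x$ enumerate $K=L_{i^\star}$, let $F$ be as in Lemma~\ref{lem:rank}, and put $I=K\cap\bigcap_{i\in F}L_i$. Each $i\in F$ is unrefuted, so $m_i(n^2)<n$ for all large $n$. Hence $I$ contains at least $n^2-|F|n$ of the first $n^2$ records. The records are distinct, so $I$ is infinite. For all large $t$, then, $I$ has at least $M_t$ strings of length at most $g(M_t)$, and the chosen segment includes $i^\star$. So $w_t\in K$. Finally, in every round $w_t\in\{x_1,\dots,x_t\}$ has probability at most $t/M_t$, which is summable.
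\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Suppose that $A$ computes an $\eps$-DP generator for $\CF$. By Theorem~\ref{thm:char}, it computes an intersection bound $g$ for $\CF$. For total $\varphi_e$, the set $I_e$ is an infinite intersection of two languages of $\CF$, so $g(n)\ge|y^e_n|>\varphi_e(n)$ for large $n$. Thus $g$ dominates every total computable function. Conversely, a function that dominates every total computable function is an intersection bound for every decidable collection, because the length of the $n$-th shortest string of an infinite decidable set is a computable function of $n$. Theorems~\ref{thm:char} and~\ref{thm:martin} complete the proof.
\end{proof}

\section{Conclusion}

The context-free languages have efficient generators and they have $\eps$-DP generators, but no $\eps$-DP generator for them is computable. The reason is that a private generator cannot rely on seeing a counterexample, so it must be able to extend every infinite intersection of finitely many candidate languages. This observation determines which decidable collections can be generated by a private algorithm, and which $f$-DP guarantees are compatible with the Kleinberg--Mullainathan theorem.

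Two questions remain. Theorem~\ref{thm:streams} gives sufficient conditions on the stream, and we do not know the exact rate at which counterexamples must arrive for a computable private generator to succeed. It would also be useful to have a polynomial-time analogue of Theorem~\ref{thm:char}, which by Proposition~\ref{prop:short} should involve the complexity of search as well as sparsity.

\appendix

\section{Additional Preliminaries}\label{app:prelim}

\subsection{Computability Tools}

\begin{theorem}[Kleene's Recursion Theorem; see \cite{Soa87}]\label{thm:kleene}
For every partial computable $\psi\colon\N^2\to\N$ there is an index $e$ with $\varphi_e=\psi(e,\cdot)$.
\end{theorem}

A function $g$ \emph{dominates} $f$ if $g(n)\ge f(n)$ for all large $n$. We write $A'$ for the halting problem relative to $A$, and $\le_T$ for Turing reducibility.

\begin{theorem}[\cite{Mar66}]\label{thm:martin}
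An oracle $A$ computes a function that dominates every total computable function if and only if $\emptyset''\le_TA'$.
\end{theorem}

\subsection{Privacy Tools}

A \emph{trade-off function} is a convex, continuous, nonincreasing $f\colon[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. A generator is \emph{$f$-DP} if, for all neighbors $x,x'$, every test of $P_x$ against $P_{x'}$ with type I error $\alpha$ has type II error at least $f(\alpha)$. The function $f$ is \emph{symmetric} if $f(\alpha)=\inf\{s:f(s)\le\alpha\}$ for all $\alpha$. Every $f$-DP guarantee is equivalent to a symmetric one, and $(0,\delta)$-DP corresponds to $f(\alpha)=\max\{0,1-\delta-\alpha\}$ \cite{DRS22}.

\begin{lemma}\label{lem:notions}
Each of the following implies that a generator is non-exposing.
\begin{enumerate}
\item It satisfies the $(\eps,\delta_T)$-DP inequality for $T$-neighbors, where $\liminf_T\delta_T=0$.
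\item There is a $\rho<\infty$ with $\mathrm{KL}(P_{x'}\|P_x)\le\rho$ for all neighbors. This includes R\'enyi DP of any order at least $1$, and zero-concentrated DP.
\item It is $f$-DP with $f(0)=1$. This includes Gaussian DP.
\item It is obtained from a non-exposing generator by post-processing with independent randomness.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_x(E)\le\alpha<1$. In case 1, $P_{x'}(E)\le e^\eps\alpha+\delta_T$. In case 2, the data processing inequality gives $P_{x'}(E)\ln(1/\alpha)\le\rho+\ln2$. In case 3, $P_{x'}(E)\le1-f(\alpha)$. In each case $P_{x'}(E)\le\gamma$ for a small enough $\alpha$ and infinitely many $T$.

In case 4, let $\alpha_0\le\gamma/2$ witness Definition~\ref{def:exposure} for the original generator and $\gamma/2$. Let $\pi(w)$ be the conditional probability of $E$ given the original output $w$. If $\E_x[\pi]\le\alpha_0^2$, then $P_x(\pi>\alpha_0)\le\alpha_0$. At the same positions $T$, we get $\E_{x'}[\pi]\le\alpha_0+P_{x'}(\pi>\alpha_0)\le\gamma$.
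\end{proof}

\section{Additional Related Work}\label{app:related}

\begin{itemize}
\item \textbf{Omissions and contamination.} Every countable collection can be generated from partial enumerations when computability is not required \cite{BPZ26,KW25,MVYZ25}, and membership queries suffice when the contamination is finite \cite{MVYZ25}. The proof of Theorem~\ref{thm:formal} uses privacy only when it invokes Lemma~\ref{lem:transfer}. It therefore also shows that no computable generator, private or not, handles all partial enumerations of languages in $\CF$.

\item \textbf{Other hardness results.} Li et al.\ \cite{LHS26} prove a query lower bound for mistake-bounded generation relative to a random oracle, without privacy. Bun, Cohen, and Desai \cite{BCD24} strengthen the cryptographic separation of \cite{BZ16} to one between private and online learning.

\item \textbf{Origins of the tools.} Lemma~\ref{lem:core} combines the encoding of computations by context-free languages \cite{Har67}, the prime-power encoding of counters \cite{Min67}, and Freivalds' idea of checking several equations by one random linear combination \cite{Fre79}. Ranking languages by priority and intersecting an initial segment comes from \cite{CP25,MVYZ25,MVYZ26}; Algorithm~\ref{alg:rank} adds the scheduling of tests by all programs. The proposal rule below is a variant of the critical-language rule of \cite{KM24}, and obtaining $(0,\delta)$-DP by subsampling is folklore. Step 1 in the proof of Theorem~\ref{thm:programs} is a locking-sequence argument in the style of \cite{BB75}.
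\end{itemize}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:programs} (Barrier for Descriptions)}

We prove the theorem for all non-exposing generators.

\begin{proof}
Suppose that a computable non-exposing generator outputs a program in each round. Let $w_t$ be the string that the $t$-th program prints, or $\bot$ if it never prints one. The sequence $w$ defines a non-exposing generator, which need not be computable. Assume that it generates from $\CF$ in the limit. By Corollary~\ref{cor:partial}, it succeeds almost surely on every partial enumeration of every language in $\CF$.

\paragraph{Step 1: After some prefix, the programs usually print.}
We claim that there is a nonempty finite sequence $\sigma$ of distinct strings such that, on every finite sequence of distinct strings that extends $\sigma$, the last program prints with probability more than $1/2$. Otherwise, we can alternate between appending a fresh string and passing to an extension that violates this condition. The result is a partial enumeration of $\cX\in\CF$ on which $w_t=\bot$ has probability at least $1/2$ for infinitely many $t$. Then there are infinitely many mistakes with probability at least $1/2$, a contradiction. Fix such a $\sigma$, and let $S$ be the set of its $s$ entries.

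\paragraph{Step 2: Waiting for the programs.}
Let $\psi(e,1)=1+\max_{u\in S}|u|$. To compute $\psi(e,t+1)$, first compute $y^e_1,\dots,y^e_t$. Simulate the generator on $(\sigma,y^e_1,\dots,y^e_t)$ for all finite coin sequences, and run the resulting last programs in parallel. Stop when coin sequences of total probability more than $1/2$ have led to printed strings, and return a bound on the lengths of those strings.

By Theorem~\ref{thm:kleene}, take $e$ with $\varphi_e=\psi(e,\cdot)$, and write $y_n=y_n^e$. Suppose that $\varphi_e(1),\dots,\varphi_e(t)$ are defined. Then $y_1,\dots,y_t$ exist, are distinct, and are longer than all strings of $S$. By Step 1, the search for $\varphi_e(t+1)$ stops. So $\varphi_e$ is total. On the stream $(\sigma,y_1,y_2,\dots)$, for every $t\ge1$, we have $|w_{s+t}|\le\varphi_e(t+1)<|y_{t+1}|$ with probability more than $1/2$.

Take $k=2$ in Lemma~\ref{lem:core}. The stream is a partial enumeration of both $L_{0,1}\cup S$ and $L_{1,1}\cup S$. These languages belong to $\CF$, and their intersection is $I_e\cup S$. So almost surely $w_{s+t}\in\{y_{t+1},y_{t+2},\dots\}$ for all large $t$. This is a contradiction.

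\paragraph{Step 3: Programs for infinite sets.}
Suppose instead that, almost surely, all late programs enumerate infinite subsets of $K$. In round $t$, draw $j$ uniformly from $[M_t]$ and output a program that prints the $j$-th distinct string enumerated. The probability that it prints one of $x_1,\dots,x_t$ is at most $t/M_t$, which is summable. The new generator is computable, is non-exposing by Lemma~\ref{lem:notions}, and succeeds in the sense just ruled out.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:notions} and~\ref{thm:streams} (Generation with Membership Queries)}

Both generators privately compute, in round $t$, an ordered list of distinct indices from $[k_t]$. They then apply the following rule, which does not read the data.

\paragraph{The proposal rule.}
For each $i\in[k_t]$, fix a set $Z_{i,t}$ of $M_t$ strings of $L_i$, each of length at least $t$. Such a set can be found by membership queries, since $L_i$ is infinite. Draw a \emph{proposal} $z_{i,t}$ uniformly from $Z_{i,t}$. An index in the list is \emph{approved} if its proposal belongs to the languages of all earlier indices in the list. Output the proposal of the last approved index, or $\bot$ if the list is empty.

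\begin{lemma}\label{lem:proposal}
Fix a stream and a target $K=L_{i^\star}$. Suppose that almost surely there is a finite set $F$, with $K\setminus L_i$ finite for each $i\in F$, such that in all late rounds the list contains $i^\star$ and all earlier indices belong to $F$. Then the proposal rule almost surely makes finitely many mistakes.
\end{lemma}

\begin{proof}
For large $t$, every string of $K$ of length at least $t$ lies in $L_i$ for all $i\in F$. Then $i^\star$ is approved. So the last approved index is $i^\star$ or comes after it, and in both cases its proposal lies in $K$. The probability that any proposal of round $t$ is among $x_1,\dots,x_t$ is at most $t^2/M_t\le t^{-2}$, which is summable.
\end{proof}

\paragraph{Polynomial time for $\CF$.}
From a grammar of an infinite context-free language $L$, one can compute a Chomsky normal form. One can also compute strings $u,v,z,v',u'$, with $vv'$ nonempty, such that $uv^jz(v')^ju'\in L$ for all $j\ge0$ \cite{HU79}. Run this preprocessing on the grammars in order, and let $k_t$ be the number finished within $t$ steps. Take $Z_{i,t}=\{uv^jz(v')^ju':t\le j<t+M_t\}$. The proposals then have length polynomial in $t$, and each membership query takes polynomial time by the Cocke--Younger--Kasami algorithm. Algorithm~\ref{alg:rank} considers at most $t^3$ triples in round $t$, so it also runs in polynomial time.

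\begin{proof}[Proof of Theorem~\ref{thm:notions}]
Both lower bounds were proved for non-exposing generators. For the upper bound, keep each record independently with a fixed dyadic probability in $(0,\min\{\delta,1\}]$. In round $t$, list in increasing order the $i\in[k_t]$ for which $L_i$ contains all records kept so far, and apply the proposal rule. Runs on two neighboring streams with the same coins agree unless the differing record is kept. So the generator is $(0,\delta)$-DP.

Let $x$ enumerate $K=L_{i^\star}$. The index $i^\star$ is listed as soon as $k_t\ge i^\star$. If $K\setminus L_i$ is infinite, then infinitely many records lie outside $L_i$, and almost surely one of them is kept. Hence Lemma~\ref{lem:proposal} applies with $F=\{i<i^\star:K\setminus L_i\text{ is finite}\}$.

Finally, let $f$ be a symmetric trade-off function. If $f(0)=1$, then no computable $f$-DP generator generates from $\CF$, by Lemma~\ref{lem:notions} and Theorem~\ref{thm:formal}. If $f(0)=1-\delta<1$, then symmetry gives $f(1-\delta)=0$, and convexity and monotonicity give $f(\alpha)\le\max\{0,1-\delta-\alpha\}$. So our $(0,\delta)$-DP generator is $f$-DP.
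\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:streams}]
Apply the proposal rule to the rankings of Algorithm~\ref{alg:rank}. This is $\eps$-DP by post-processing. By Lemmas~\ref{lem:rank} and~\ref{lem:proposal}, it succeeds almost surely on every stream of strings of $K$ that refutes every $i$ for which $K\setminus L_i$ is infinite. Fix such an $i$.

If the records are i.i.d.\ from a distribution $D$ with support $K$, then $m_i(t)/t\to D(K\setminus L_i)>0$ almost surely, so $i$ is refuted through $f(n)=n^2$. There are countably many indices, so almost surely all such $i$ are refuted. If $x$ is a computable enumeration of $K$ and $L_i$ is decidable, let $f(n)$ be the position of the $n$-th record outside $L_i$. This function is total and computable, and $m_i(f(n))=n$.
\end{proof}

\subsection{Hardness with Short Examples}

\begin{proposition}\label{prop:short}
Let $R$ be a polynomial-time decidable relation such that, for each $n$, exactly one string $u_n$ satisfies $R(1^n,u_n)$, and $|u_n|$ is polynomially bounded. Suppose that a polynomial-time non-exposing generator almost surely makes finitely many mistakes on every enumeration $x$ of a language in $\CF$ for which $|x_t|$ is polynomially bounded in $t$. Then a zero-error randomized algorithm computes $u_n$ in expected time polynomial in $n$.
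\end{proposition}

Since primality is decidable in polynomial time, $u_n$ may be the sorted prime factorization of $2^n-1$.

\begin{proof}
Fix a deterministic polynomial-time Turing machine that accepts exactly the encodings of the tuples $(1^n,u_1,\dots,u_n)$. Let $y_n$ be the binary encoding of its accepting computation on the $n$-th tuple, with alternate configurations reversed. Its length is polynomial in $n$. The set of accepting computations of a Turing machine, written in this form, is the intersection of two context-free languages \cite{Har67,HU79}. So $\{y_1,y_2,\dots\}=L\cap L'$ for some $L,L'\in\CF$.

By the length bound in Lemma~\ref{lem:transfer}, the generator almost surely makes finitely many mistakes on the stream $y$, for both targets. Hence there is a $t_0$ such that, for $t\ge t_0$, its last output on $y_1,\dots,y_t$ is some $y_m$ with $m>t$ with probability at least $1/2$. This event can be recognized in polynomial time, and $y_{t+1}$ can then be computed from $y_m$ in polynomial time. Hardwire $y_1,\dots,y_{t_0}$. For $t=t_0,\dots,n-1$, rerun the generator on $y_1,\dots,y_t$ with fresh coins until it yields $y_{t+1}$. Each step takes at most two runs in expectation, and $u_n$ can be read from $y_n$.
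\end{proof}

\end{document}
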